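# Probabilistic verification of constant-rate hybrid systems from worst-case initial states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gyori, Liu, Paul, Ramanathan and Thiagarajan verify a hybrid automaton by simulating it with random switching times from uniformly distributed initial states. Their test bounds the probability of a violation on average over the initial states. We ask how many simulations are needed to bound it for each initial state, and whether the uniform distribution is then the right one.

We answer both questions for bounded automata with $n\ge2$ variables, constant nonzero rate vectors, and guards that cover the cells between thresholds with bounded overlap. Suppose that a specification on the modes visited in $K$ steps fails with probability at least $\delta$ from some point of a fixed compact subset of the open initial box. Fix the rates, thresholds, bounds, confidence and $\delta$. Then uniform sampling needs $\Theta(K^{n-1})$ simulations in the worst case. An explicit non-uniform distribution needs only $O(K^{n-3/2})$, and no black-box test has a better worst-case order. The upper bounds do not depend on the number of modes. The lower bounds use one set of rates and thresholds in each dimension, and automata whose number of modes is polynomial in $K$.

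## 1 Introduction

Gyori et al. [6] turn a hybrid automaton into a random process. In each unit of time one transition is chosen, with probability proportional to the time for which it is enabled. They show that a bounded-time specification holds on all trajectories exactly when it holds with probability 1. They then test the latter by simulation, drawing the initial value uniformly from a box INIT.

A successful test shows, with high confidence, that the *average* violation probability is small. But INIT often describes ignorance about a single system, whose initial value may be one from which violations are likely. One would then like the same guarantee for each initial value.

For expanding flows this can be very expensive. Under $\dot x=x$, the requirement to leave $(-2,2)$ within $K$ steps fails from $0$, but only from a set of measure $O(e^{-K})$. To isolate the effect of random switching, we study automata with constant rates. We assume that the rate vectors are nonzero, that the trajectories are bounded, and that in every cell at least one and at most boundedly many transitions are enabled. The guarantee covers a fixed compact subset of INIT, and atomic propositions refer to modes.

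Under these assumptions the violation probability is $O(K)$-Lipschitz in the initial value. This suggests a grid of $K^n$ points. We show that for $n\ge2$ the correct worst-case number of simulations is of order $K^{n-3/2}$. Uniform sampling loses a further factor $\sqrt K$.

The exponent comes from two special directions. A shift of the initial value along the initial rate is absorbed by the first few switching times, so its effect does not grow with $K$. A shift along the first rate that points in a new direction is absorbed as soon as that rate is used. Until then the automaton can detect the shift only statistically, with sensitivity of order $\sqrt K$.

In the other $n-2$ directions the sensitivity $K$ is attained. Every switching time is uncertain by a whole time unit. Even so, an automaton can bring two variables very close together and use the gap between them to switch precisely.

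### 1.1 Related work

The model and the one-sided test are from [6], which allows other initial distributions but does not compare them. Kong et al. [8] address rare violations in the same model by adding symbolic execution.

Julius and Pappas [7] extend a probabilistic test from one initial state to a neighborhood by means of stochastic bisimulation functions. Musavi et al. [10] treat worst-case initial states as a bandit problem, with bounds in terms of assumed smoothness parameters. Abate et al. [1] bound the error of a grid abstraction by a multiple of the horizon times the mesh, which leads to order $K^n$ cells. They need Lipschitz transition densities, whereas a step of our process is supported on finitely many segments. Liu et al. [9] prove minimax bounds, exponential in time, for estimating reachable sets of deterministic flows from samples. We know of no earlier sharp horizon dependence for worst-case testing under random switching.

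Several of our tools have predecessors. Our initial distribution is modeled on the Jeffreys prior and its minimax property [4]. Turning boundary terms into a score function is familiar from derivative estimation [11]. In the lower bound, multiplication by a change of slope is standard [2], redundant digit expansions come from analog-to-digital conversion [5], and randomly shrinking time windows occur in stochastic timed automata [3]. The proofs below are self-contained.

## 2 Constant-rate hybrid automata

A hybrid automaton in the sense of [6] has finitely many modes, a differential equation $\dot{\mathbf x}=F_q(\mathbf x)$ in each mode $q$, and guarded transitions without resets. Guards are built from strict comparisons of a variable with a constant, using conjunction and disjunction. Exactly one transition, possibly a self-loop, is taken in each unit time interval. We take each $F_q$ to be a constant vector, called the *rate* of $q$.

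**Definition 1.** A *plant* in dimension $n\ge2$ consists of:

- a finite set $V\subset\mathbb R^n\setminus\{0\}$ of rates and an initial rate $d\in V$;
- a finite set $\Gamma_i$ of thresholds for each variable $x_i$;
- a bounded open box INIT and a compact set $X_0\subset\mathrm{INIT}$;
- a number $R>0$ and an integer $\kappa\ge1$.

If $d_i=0$, we require that the $i$th side of INIT contain no point of $\Gamma_i$. The threshold hyperplanes cut $\mathbb R^n$ into open boxes called *cells*.

An automaton $H$ with initial set INIT is *over* the plant if:

1. its rates lie in $V$, its initial mode has rate $d$, and its guards use only the given thresholds;
2. in every mode and every cell, at least one and at most $\kappa$ transitions are enabled;
3. all its trajectories from INIT stay in $[-R,R]^n$.

Until Section 6, $C$ and $c$ denote positive constants that depend only on the plant and may change from line to line. "Bounded" has the same meaning. By enlarging $V$, we may assume that it contains a vector not parallel to $d$.

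### 2.1 Random runs

Suppose that the state at an integer time is $(q,v)$. Let $\mathbb T_j(v)$ be the set of $t\in(0,1)$ for which $v+tF_q$ satisfies the guard of the $j$th outgoing transition. Let $Z$ be the sum of the lengths of these sets. Following [6], we choose $j$ with probability $|\mathbb T_j(v)|/Z$ and then choose $t$ uniformly in $\mathbb T_j(v)$. Thus the pair $(t,j)$ has density $1/Z$.

We number the steps from $0$. If $f_k$ is the rate at time $k$ and $t_k$ is the chosen time, then the *switching point* is $v_k+t_kf_k$, and

$$v_{k+1}=v_k+f_{k+1}+t_k(f_k-f_{k+1}).\tag{1}$$

Almost surely all switching points lie in cells and $1\le Z\le\kappa$. We write $P_v$ for the law of the run from $v$, and $P_\nu$ for its average over an initial distribution $\nu$.

All probabilities below refer to these runs, which the simulation algorithm of [6] approximates. We do not use the recursion given there for the value distributions attached to mode paths, since it does not reweight them by the probability of the transition taken.

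It is convenient to record a run as a word. The *letter* of a step has two parts. For each variable with nonzero current rate, it gives the interval between thresholds that contains this variable at the switching point. It also gives an index at most $\kappa$ that identifies the chosen transition among those enabled.

A variable with rate zero stays in the interval where it was last recorded, or where it started. Hence a word $w$ determines the cells of its switching points, its modes, and its current rate $f(w)$. We can therefore continue a run from any pair $(w,v)$ with $v\in\mathbb R^n$, reading only the moving variables. The normalizer $Z_w(v)$ lies in $[1,\kappa]$ and is $C$-Lipschitz in $v$. We call $(w,v)$ *reachable* if it occurs in a run from INIT.

A *specification of horizon $K$* is any property $\psi$ of the mode sequence $q_0\ldots q_K$. This includes the bounded linear-time temporal logic formulas over modes used in [6]. The violations of $\psi$ form a set of words of length $K$.

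For any set $E$ of such words, let $G_w(v)$ be the probability that the continuation from $(w,v)$ produces a word whose first $K$ letters lie in $E$. In particular $P_v(E)=G_\emptyset(v)$.

## 3 The initial distribution

The line $v+\mathbb Rd$ meets the threshold hyperplanes at the parameters

$$\theta=(\eta-v_i)/d_i,\qquad d_i\ne0,\quad\eta\in\Gamma_i .$$

Let $\Theta(v)$ be this list. Let $B(v)$ be the minimum of $1$ and all distances between two entries of the list. Thus $B(v)$ is small when the initial motion crosses two thresholds almost simultaneously.

The difference of two entries is either a nonzero constant or a nonconstant affine function of $v$. Hence $B^{-1/2}$ is integrable on INIT. We define the probability distribution $\nu$ on INIT by

$$d\nu(v)\ \propto\ B(v)^{-1/2}\,dv .$$

It depends only on INIT, the thresholds and the initial rate. In particular, it does not depend on the horizon, the transitions or the specification.

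## 4 Relating the worst case and the average case

Fix an automaton over a plant, a horizon $K\ge1$, and a set $E$ of words of length $K$. We call step $j$ a *turn* if $f_j\ne f_{j+1}$.

**Lemma 1.**

1. There is an integer $L$, depending only on the plant, such that along every run from INIT
$$f_k\in\operatorname{span}\{f_j-f_{j+1}:k\le j<k+L\}.$$
In particular, any $L$ consecutive steps contain a turn.
2. Every $G_w$ is $CK$-Lipschitz on $\mathbb R^n$.
3. If $(w,v)$ is reachable, then $G_w(v+sf(w))\ge G_w(v)-C|s|$ for all real $s$.

*Proof.* For the first part, let $A=\{f_k,\ldots,f_{k+L}\}$. If $0$ is not in the affine hull of $A$, then some linear form $\ell_A$ equals $1$ on $A$. By (1), $\ell_A(v_{k+L})-\ell_A(v_k)=L$. There are finitely many sets $A\subseteq V$, so this contradicts boundedness for large $L$. The affine hull therefore contains $0$. It then equals the span of the differences, and it contains $f_k\ne0$.

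Define the *margin* of a step as the minimum of $t$, $1-t$, and the distances of the moving variables from their thresholds at the switching point. Given the past, the margin is at most $r$ with probability at most $Cr$.

For the second part, consider a continuation from $(w,v)$ whose margins before time $K$ all exceed $|v-v'|$. The same times and letters give a continuation from $(w,v')$. Its density is a product of at most $K$ factors $1/Z$, so it is at least $1-CK|v-v'|$ times the original density. The excluded continuations have probability at most $CK|v-v'|$. The claim follows by symmetry.

For the third part, consider the next $L$ steps. For each possible sequence of their letters, part 1 gives a bounded vector $e\in\mathbb R^L$ with
$$f(w)+\sum_j e_j(f_j-f_{j+1})=0 .$$
Shift the starting value by $sf(w)$ and the switching times by $se$. By (1), the value after $L$ steps is unchanged, and all intermediate points move by at most $C|s|$.

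If all $L$ margins exceed $C|s|$, the result is a continuation with the same letters. This map is injective, preserves volume, and changes the density by a factor $1+O(|s|)$. The excluded continuations have probability $O(|s|)$. ∎

### 4.1 The square-root bound

Let $h\in V$ be a rate not parallel to $d$. We say that $E$ *has exit $h$* if, for every word in $E$, the first of $f_0,\ldots,f_{K-1}$ that is not parallel to $d$ equals $h$, whenever such a rate exists.

**Lemma 2.** If $E$ has exit $h$, then for almost every $v\in\mathrm{INIT}$,
$$|\partial_hP_v(E)|\le C\sqrt{K/B(v)} .$$

*Proof.* Write $B=B(v)$ and $\Theta=\Theta(v)$. If $B<1/K$, the claim follows from Lemma 1(2). So assume $B\ge1/K$.

Let $\tau$ be the first $k<K$ with $f_k$ not parallel to $d$, or $K$ if there is none. For $j<\tau$, write $f_j=r_jd$ and $v_j=v+p_jd$, and let the switching point be $v+z_jd$. With $\gamma_j=r_j-r_{j+1}$, we have

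$$z_j=p_j+r_jt_j,\qquad p_j=\sum_{i<j}(r_{i+1}+\gamma_it_i).\tag{2}$$

All $r_j$ are nonzero.

*Step 1: the derivative is a sum of crossing terms.* For $|w|<K$ and $u\in\mathbb R^n$,

$$G_w(u)=\frac1{Z_w(u)}\int_0^1\sum_aG_{wa}\bigl(u+tf(w)+(1-t)f(wa)\bigr)\,dt,$$

where $a$ ranges over the letters available at time $t$. Differentiate in direction $h$. The integrand contributes the expectation of $\partial_hG$ at the next pair. A time at which $x_i$ crosses a threshold has derivative $-h_i/f(w)_i$. Including its effect on $Z_w$, each crossing in $(0,1)$ contributes

$$\frac{h_i}{f(w)_i\,Z_w(u)}\Bigl[\sum_{a\text{ after}}\bigl(G_{wa}-G_w(u)\bigr)-\sum_{a\text{ before}}\bigl(G_{wa}-G_w(u)\bigr)\Bigr].\tag{3}$$

The sums range over the letters available just after and just before the crossing. Each $G_{wa}$ is evaluated with $t$ equal to the crossing time.

The functions involved are Lipschitz, so this computation is valid for almost every $u$. For fixed times and letters, $v_k$ is a translate of $v$. By Fubini's theorem, for almost every $v$ the run almost surely avoids all exceptional points. We may therefore iterate up to time $\tau$.

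The remaining term is the expectation of $\partial_hG$ at time $\tau$. This derivative vanishes if $\tau=K$ or $f_\tau\ne h$, because the function $G$ is then constant. Otherwise it is bounded by Lemma 1(3), applied with both signs of $s$.

To collect the terms (3), fix $\theta\in\Theta$ and $k<K$. Define finite measures $\sigma_k^+$ and $\sigma_k^-$ on runs as follows:

- Perform the first $k$ steps as usual.
- Discard the run unless $k<\tau$ and the equation $z_k=\theta$ has a solution $t_k\in(0,1)$.
- Use this $t_k$. Give weight $1/(|r_k|Z)$ to each letter available just above $\theta$ for $\sigma_k^+$, and just below $\theta$ for $\sigma_k^-$.
- Continue as usual.

Both measures have bounded mass. Given the first $k$ steps, let $b_k$ be the total weight for $\sigma_k^+$ minus that for $\sigma_k^-$. It is bounded, and it is zero on discarded histories. Put
$$\sigma_k=\sigma_k^+-\sigma_k^--b_kP_v .$$
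This signed measure vanishes on every event determined by the first $k$ steps.

If $\theta$ belongs to $x_i$, the expectation of its term (3) at step $k$ is $(h_i/d_i)\sigma_k(E)$. There are boundedly many $\theta$, and the terms with $k<3L$ are bounded. It therefore suffices to prove

$$\Bigl|\sum_{3L\le k<K}\sigma_k(E)\Bigr|\le C\sqrt{K/B}.\tag{4}$$

*Step 2: other constraints are rarely tight.* Fix $k\ge3L$. Its *block* consists of the steps $k-2L,\ldots,k+2L$. The *forms* are the quantities $t_j$ and $z_j$ with $j$ in the block and $j<\tau$. The *slack* of $t_j$ is $\min(t_j,1-t_j)$, and that of $z_j$ is its distance from $\Theta$. We disregard the slack of $z_k$, which is zero under $\sigma_k^\pm$. We claim that

$$\sigma_k^\pm(\text{some slack}\le r)\le Cr,\qquad\sigma_k^\pm(\text{two slacks}\le r)\le Cr^2.\tag{5}$$

Condition on the first $k-3L$ steps. Fix the subsequent letters through step $\min(k+2L,\tau-1)$, for which there are boundedly many choices. By (2), the forms are affine functions of the corresponding switching times. Their linear parts come from a finite set determined by the plant.

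Any three distinct forms have independent linear parts. To see this, suppose that a relation involves at most three forms, and let $j$ be its largest index. To cancel the variable $t_j$, the relation must involve both $t_j$ and $z_j$, which combine to a nonzero multiple of $p_j$.

There is a turn among the $L$ steps preceding the block, and its time occurs in $p_j$. To cancel that time, the third form must be some $z_i$ with $i<j$, and the relation must be a multiple of $p_j-z_i$. But the coefficient of $t_i$ in $p_j-z_i$ is $\gamma_i-r_i=-r_{i+1}\ne0$, a contradiction.

On the chosen letters, $\sigma_k^\pm$ has bounded density on the section $z_k=\theta$ of the unit cube. Applying independence to $z_k$ and one or two other forms gives (5).

*Step 3: spreading.* We next turn parts of $\sigma_k^\pm$ into measures that have a density with respect to $P_v$. Suppose that a run is assigned a number $\rho>0$ and a vector $e$ of shifts for the switching times of the block, with these properties:

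- $e$ comes from a finite set determined by the plant;
- shifting along $e$ raises $z_k$ at unit rate;
- for $0<s<\rho$, the times $t\pm se$ give an ordinary run with the same letters.

The sign is that of $\sigma_k^\pm$. *Spreading* replaces the run by the uniform distribution on these shifted runs.

Condition on the steps before the block, and fix $e$ and the letters in the block. The map $(t,s)\mapsto t\pm se$, for $t$ in the hyperplane $z_k=\theta$, is affine and injective. Its Jacobian is bounded away from zero. The density of $P_v$ on ordinary runs through the block is at least $\kappa^{-(4L+1)}$. Hence the spread measure has density at most $C/\rho$ with respect to $P_v$. Here $\rho$ belongs to the unique run from which the point came.

*Step 4: runs close to the exit.* Let
$$m_k=(\sigma_k^++\sigma_k^-)(\tau\le k+2L+1).$$
By (5), runs with a slack at most $K^{-1/2}$ contribute at most $CK^{-1/2}$.

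Truncate the other runs after step $\tau-1$. Spread them by changing $t_k$ alone, with $\rho=c\min(K^{-1/2},B)$. For small $c$ this preserves their letters, and hence $\tau$. Step 3 applies equally to truncated runs, and gives
$$m_k\le CK^{-1/2}+C\bigl(\sqrt K+B^{-1}\bigr)\,P_v(k<\tau\le k+2L+1).$$
The probabilities on the right sum to at most $2L+1$. Since $1/K\le B\le1$,

$$\sum_km_k\le C\bigl(\sqrt K+B^{-1}\bigr)\le C\sqrt{K/B}.\tag{6}$$

*Step 5: the other runs.* Now let $\tau>k+2L+1$. By (5), all slacks are positive almost everywhere. A small change of $t_k$ therefore gives an ordinary run with the same letters through the block. By Lemma 1(1), the block has at least two turns before step $k$ and two after it.

Let $\varphi$ be a form with the smallest slack, and let $p=p_{k+2L+1}$ be the position at the end of the block. We claim that some shift $e$ raises $z_k$ at unit rate and leaves both $p$ and $\varphi$ unchanged. Otherwise, as linear functions of the times in the block, $z_k=ap+a'\varphi$ for some $a,a'$. Comparing coefficients in (2) excludes this in each case.

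- If $\varphi=t_j$, a turn after $k$ other than $j$ gives $a=0$. A turn before $k$ other than $j$ gives $a=1$.
- If $\varphi=z_j$ with $j<k$, a turn after $k$ gives $a=0$. The coefficient of $t_k$ then gives $r_k=0$.
- If $\varphi=z_j$ with $j>k$, a turn before $k$ gives $a+a'=1$. The coefficient of $t_k$ then gives $r_k=\gamma_k$, that is, $r_{k+1}=0$.

Only finitely many such linear systems arise, and we fix one solution $e$ of each. Let $\rho_2$ be the second smallest slack, and put $\rho=c\min(B,\rho_2)$.

For small $c$, spreading moves $z_k$ into the adjacent interval on the required side and crosses no other constraint. It preserves the letters and the value at the end of the block. It therefore preserves the rest of the run and membership in $E$.

Let $D_k^\pm$ be the resulting densities with respect to $P_v$. They depend only on the steps through $k+2L$. Apply Step 3 to each of the boundedly many choices of letters and $e$, and then use Cauchy–Schwarz. This gives

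$$\mathbb E\,(D_k^\pm)^2\le C\int\rho^{-1}\,d\sigma_k^\pm\le C/B,\tag{7}$$

where the integral is over the runs considered in this step. The last inequality holds because $\sigma_k^\pm(\rho_2\le r)\le Cr^2$ bounds the integral of $1/\rho_2$.

*Step 6: summation.* Put $D_k=D_k^+-D_k^--b_k$, and let $\bar D_k$ be its conditional expectation given the steps before the block.

Spreading does not alter those steps, and $\sigma_k$ vanishes on the events they determine. The only runs omitted from $D_k^\pm$ have total mass $m_k$. Hence $\mathbb E|\bar D_k|\le m_k$. Spreading also preserves $E$, so
$$\bigl|\sigma_k(E)-\mathbb E[\mathbf 1_E(D_k-\bar D_k)]\bigr|\le2m_k .$$

If $k'>k+4L$, then $D_k-\bar D_k$ is determined by the steps before the block of $k'$. It is thus orthogonal to $D_{k'}-\bar D_{k'}$. By (7),
$$\mathbb E\Bigl(\sum_k(D_k-\bar D_k)\Bigr)^2\le(8L+1)\sum_k\mathbb ED_k^2\le CK/B .$$
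Cauchy–Schwarz and (6) now give (4). ∎

### 4.2 The transfer result

**Theorem 1.** For every plant in dimension $n\ge2$ there is $c_0>0$ with the following property. Let $H$ be over the plant and let $\psi$ have horizon $K$. If $P_{v^*}(\neg\psi)\ge\delta$ for some $v^*\in X_0$, then
$$P_\nu(\neg\psi)\ge c_0\,\delta^{n+1}K^{-(n-3/2)},\qquad P_{\rm unif}(\neg\psi)\ge c_0\,\delta^{n+1}K^{-(n-1)} .$$

*Proof.* Split the violating words by their first rate not parallel to $d$. Words with no such rate may be placed in any part. Some part $E$ has an exit $h$ and satisfies $P_{v^*}(E)\ge p$, where $p=\delta/|V|$.

Complete $d,h$ to a basis by vectors $u_3,\ldots,u_n$ depending only on $d$ and $h$. Let
$$Y=\Bigl\{v^*+ad+\sum_{j\ge3}a_ju_j:\ |a|\le cp,\ \ |a_j|\le cp/K\Bigr\}.$$
For small $c$, parts 3 and 2 of Lemma 1 give $P_y(E)\ge p/2$ on $Y$. The $(n-1)$-dimensional volume of $Y$ is at least $cp^{n-1}K^{-(n-2)}$. Since $X_0$ is compact, we may also arrange that $Y+[0,s_0]h\subset\mathrm{INIT}$, with $s_0>0$ depending only on the plant.

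For $y\in Y$, put $g(s)=P_{y+sh}(E)$ and
$$I(y)=\int_0^{s_0}g(s)\,B(y+sh)^{-1/2}\,ds .$$
If $g\ge p/4$ throughout $[0,s_0]$, then $I(y)\ge s_0p/4$. Otherwise $g$ falls from at least $p/2$ to $p/4$. For almost every such $y$, Lemma 2 gives
$$I(y)\ge\frac{c}{\sqrt K}\int_0^{s_0}g\,|g'|\,ds\ge\frac{cp^2}{\sqrt K}.$$
Integration over $Y$ proves the first bound.

For the second, Lemma 1(2) gives $g(s)\ge p/4$ for $0\le s\le cp/K$. So $\int_0^{s_0}g\ge cp^2/K$, and we integrate over $Y$ again. ∎

## 5 The SMC procedure

We use statistical model checking (SMC) to decide between two hypotheses:

- $H_0$: every trajectory from INIT satisfies $\psi$.
- $H_1$: $P_v(\neg\psi)\ge\delta$ for some $v\in X_0$.

The procedure is the one-sided test of [6] with a new initial distribution and sample size. A step can be simulated exactly: draw $t\in(0,1)$ and an index in $\{1,\ldots,\kappa\}$ uniformly, and repeat until the index names an enabled transition.

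**Algorithm 1 (worst-case test).** The input is $H$, $\psi$, $K$, $\delta$ and an error bound $\alpha$.

1. Set $N=\lceil c_0^{-1}\delta^{-(n+1)}K^{n-3/2}\ln(1/\alpha)\rceil$.
2. Simulate $N$ independent runs of $K$ steps, with initial values drawn from $\nu$.
3. Return $H_1$ if some run violates $\psi$, and $H_0$ otherwise.

**Theorem 2.** For every automaton over the plant, Algorithm 1 never errs under $H_0$, and errs with probability at most $\alpha$ under $H_1$. The same holds with uniform initial values if $K^{n-3/2}$ is replaced by $K^{n-1}$.

*Proof.* Under $H_0$ no run violates $\psi$. Under $H_1$, all runs satisfy $\psi$ with probability at most $\exp(-NP_\nu(\neg\psi))$. By Theorem 1 this is at most $\alpha$. The uniform case is identical. ∎

## 6 Lower bounds

Let $\mathcal P_n$ be the plant with:

- rates $V=\{\pm10,\pm15\}^n$ and $d=(10,\ldots,10)$;
- thresholds $0,\pm2,\pm30,\pm100$ for every variable;
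- $\mathrm{INIT}=(-1,1)^n$ and $X_0=[-\frac12,\frac12]^n$;
- $R=130$ and $\kappa=1$.

Since $\kappa=1$, the times $t_k$ are independent and uniform. An automaton is then a finite program that *looks* at the current cell at each time $k+t_k$ and may change the rate at that moment.

We construct a program with a large integer parameter $W$. Started from
$$(0,b,z_3,\ldots,z_n),\qquad 1/W\le b\le\tfrac12,\quad0\le z_i\le\tfrac12,\tag{8}$$
it uses $O(W)$ steps to estimate $b$ within $O(W^{-1/2})$ and each $z_i$ within $O(1/W)$, with high probability.

The program *parks* when it finishes, gives up, or sees some $|x_i|>100$. From then on, each look directs every variable toward $0$ at speed $10$. A variable moves by less than $30$ between looks, so all trajectories stay in $[-130,130]^n$.

### 6.1 Sweeps and windows

Until it parks, the program negates the whole rate vector whenever it sees $x_1>30$ with $x_1$ increasing, or $x_1<-30$ with $x_1$ decreasing. No other action changes the sign of $\dot x_1$. A *sweep* is the period between two consecutive reversals. We have $|x_1|<60$, so a sweep lasts at most $12$ time units.

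The program also maintains a *target*, which is one of the hyperplanes $x_1=0$ or $x_i=\pm2$ with $i\ge3$. Extend the current motion to a full line. The *window* is the time interval between its crossings of the target and of $x_2=0$. Its length $\beta$ is unchanged by reversals.

A look inside the window is a *hit*. The program can recognize a hit from the cell and the rate, because exactly one of the two hyperplanes has been crossed.

We shall maintain the condition
$$\beta\le\tfrac12,\quad\text{and the target is crossed at a point with }|x_1|\le4.\tag{9}$$
The window then lies in $|x_1|\le11.5$, more than one time unit away from the reversals. Given the past at the start of a sweep, the looks that can fall in the window are therefore independent and uniform in their unit intervals. This has two consequences.

- **(a)** If hits cause no change of rate, their number in the sweep has conditional mean $\beta$ and variance at most $\beta$.
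- **(b)** The first hit falls in a given subinterval $I$ of the window with probability between $|I|/2$ and $|I|$.

For (b), note that the window meets at most two unit intervals. The earlier look misses it with probability at least $1/2$.

### 6.2 Precise turns

A *precise turn* with positive integer parameters $T,\lambda$ starts at the next reversal. For $T$ sweeps, it negates the rate of $x_2$ at the first hit of each sweep, if there is one. It then waits at most $\lambda^2T$ further sweeps for a hit. At that hit it carries out a prescribed change of rate. If there is no hit, the program gives up.

**Lemma 3.** Suppose that (9) holds and $\beta\ge1/(\lambda T)$ at the start, and that all variables stay in $(-100,100)$. With probability at least $1-5/\lambda$, the change of rate takes place within time $\lambda/T$ of both crossings.

*Proof.* Let the crossings of the target and of $x_2=0$ occur at times $s_1$ and $s_2$. Negating $\dot x_2$ at a hit time $t$ replaces $s_2$ by $2t-s_2$. The new window length is $|s_1+s_2-2t|\le\beta$, so (9) is preserved. For $\varepsilon\le\beta$, this length is at most $\varepsilon$ exactly when $t$ lies in the central subinterval of length $\varepsilon$.

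We apply (b) three times. First, the length still exceeds $\lambda/T$ after $T$ sweeps with probability at most $e^{-\lambda/2}\le2/\lambda$. Second, it falls below $1/(\lambda T)$ during these sweeps with probability at most $1/\lambda$. Third, if it has not done so, then the waiting period has no hit with probability at most $e^{-\lambda/2}\le2/\lambda$. ∎

### 6.3 Measuring the initial value

Fix an integer $\lambda\ge20$. Constants may now depend on $n$ and $\lambda$.

**Counting.** The program first makes $W$ sweeps at rates $\pm d$, with target $x_1=0$, and counts the number $S$ of hits. Here $\beta=|x_2-x_1|/10$, and all differences between variables are preserved.

From (8), property (a) gives $\mathbb ES=Wb/10$ and $\operatorname{Var}S\le Wb/10$. By Chebyshev's inequality, with probability at least $1-1/\lambda$,
$$|10S/W-b|\le\lambda/\sqrt W.\tag{10}$$

**Extracting digits.** The program next treats $i=3,\ldots,n$ in order. For each $i$ it performs rounds $j=0,\ldots,\ell-1$, where $\ell=\lceil\log_{3/2}W\rceil$. Round $j$ consists of two precise turns with parameters
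$$T_j=\lceil W(3/4)^j\rceil,\qquad\lambda_j=\lambda(j+1)^2 .$$

1. With target $x_1=0$, raise the speed of every variable except $x_2$ and $x_i$ from $10$ to $15$. At that moment record the sign $a\in\{\pm1\}$ of $x_i$.
2. With target $x_i=2a$, restore these speeds to $10$.

Signs of rates are kept at both changes. The differences $x_{i'}-x_1$ with $i'\ne2,i$ are preserved exactly.

Put $\varepsilon_j=\lambda_j/T_j$. Since $(4/3)^j\le W^{3/4}$ for $j<\ell$, all $\varepsilon_j$ are at most $1/100$ when $W$ is large.

Suppose that $z=x_i-x_1$ satisfies $|z|\le5/4$ before a round, and that both turns succeed in the sense of Lemma 3. At the first turn $x_1=\xi$, and at the second $x_i=2a+\xi'$, where $|\xi|,|\xi'|\le10\varepsilon_j\le0.1$. Between them, $x_1$ moves $3/2$ times as fast as $x_i$. So at the second turn
$$x_1=3a-\tfrac32z+\tfrac32\xi'-\tfrac12\xi,$$
and the new difference is
$$z'=\tfrac32z-a+\tfrac12(\xi-\xi').\tag{11}$$
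Since $a(z+\xi)>0$, we have $-0.1\le az\le1.25$. Hence $-1.25\le az'\le0.975$, so $|z'|\le5/4$ again.

We check the hypotheses of Lemma 3, assuming that all earlier turns have succeeded.

- The very first turn has $\beta=b/10\in[1/(\lambda W),1/2]$.
- After a turn of type 1, the new target is at time distance $(2-a(z+\xi))/10\in[0.065,0.2]$. It is crossed where $|x_1|\le4$.
- After a turn of type 2, the new target $x_1=0$ is at time distance $|x_1|/10\in[0.09,0.34]$.

In the last two cases the crossing of $x_2=0$ is at time distance at most $0.01$. Thus $\beta\in[1/20,1/2]$, as required.

Moreover, (9) and $|x_1|<60$ give $|x_2|<72$. Every other variable either stays within $2$ of $x_1$ or moves at $2/3$ of its speed along a line through $(\xi,z+\xi)$. So no variable reaches $\pm100$.

By a union bound, all turns succeed with probability at least
$$1-2n\sum_j5/\lambda_j\ge1-20n/\lambda .$$
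In that event, let $a_0,\ldots,a_{\ell-1}$ be the digits recorded for $x_i$, and put $\hat z_i=\sum_j(2/3)^{j+1}a_j$. Iterating (11) gives
$$|\hat z_i-z_i|\le\tfrac54\bigl(\tfrac23\bigr)^\ell+\frac{10\lambda}{W}\sum_{j\ge0}(j+1)^2\bigl(\tfrac89\bigr)^j\le\frac AW\tag{12}$$
for a constant $A$.

Finally the program parks, keeping $S$ and all digits in its mode forever. We call these data its *record*. The number of sweeps is at most
$$W+2n\sum_{j<\ell}\bigl(1+(1+\lambda_j^2)T_j\bigr)=O(W).$$
The program has boundedly many counters of size $O(W)$ and stores $O(\log W)$ digits. It therefore has polynomially many modes.

### 6.4 The optimality result

A *black-box test* may know the automaton, except for which modes carry the proposition Bad. It generates runs in any way it likes, possibly adaptively, and learns the labels of the modes they visit. The specification is $\mathbf G^{\le K}\neg\mathrm{Bad}$.

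**Theorem 3.** Let $n\ge2$ and $0<\delta<1$. There is $c>0$ such that, for all large $K$, some automaton over $\mathcal P_n$ with polynomially many modes has the following properties for every $\alpha<1/2$.

1. Every black-box test with error at most $\alpha$ under both $H_0$ and $H_1$ needs at least $c(1-2\alpha)K^{n-3/2}$ runs in the worst case.
2. If its runs are independent samples from $P_{\rm unif}$, it needs at least $c(1-2\alpha)K^{n-1}$ runs in the worst case.

*Proof.* Choose $\lambda\ge20$ with $(20n+1)/\lambda\le1-\delta$. Choose $W$ proportional to $K$ and small enough that the program parks within $K$ steps.

For the first part, take a grid of points (8). Let $b\in[\frac14,\frac12]$ have spacing $3\lambda/\sqrt W$, and let each $z_i\in[0,\frac12]$ have spacing $3A/W$. The grid has $m\ge cK^{n-3/2}$ points.

To each point assign the modes whose record satisfies (10) and (12) for that point. These $m$ sets are disjoint, and no run visits two of them. Each is reached from its grid point with probability at least $\delta$. So labeling any one of them Bad makes $H_1$ true.

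Run a test that uses at most $N$ runs with no mode labeled Bad. It returns $H_0$ with probability at least $1-\alpha$. It visits one of the $m$ sets with probability at most $N/m$. Now label that set Bad. The test behaves identically until it visits the set, so $\alpha\ge1-\alpha-N/m$. This proves part 1.

For the second part, take $b=1/W$ and the same grid for the $z_i$. Now $\mathbb ES=1/10$, so $S\le\lambda$ with probability at least $1-1/\lambda$. To each grid point assign the modes whose record satisfies $S\le\lambda$ and (12). This gives $\Omega(W^{n-2})$ mutually exclusive sets, each reached from its grid point with probability at least $\delta$.

The counting stage satisfies (9) from every point of INIT. By (b), each of its sweeps has a hit with conditional probability at least $\beta/2$. Hence
$$P_v(S\le\lambda)\le2^\lambda\,\mathbb E\,2^{-S}\le2^\lambda e^{-\beta W/4}.$$
Under the uniform distribution, $\beta=|x_2-x_1|/10$ has bounded density. Therefore $P_{\rm unif}(S\le\lambda)=O(1/W)$.

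One of the sets is consequently reached with probability $O(W^{-(n-1)})$ under $P_{\rm unif}$. Comparing the empty labeling with the labeling of this set, as above, proves part 2. ∎

## 7 Conclusion

For constant-rate automata over a fixed plant, the test of Gyori et al. can be made to cover every initial value in a compact subset of INIT. For fixed $\delta$ and $\alpha$, the worst-case cost is of order $K^{n-1}$ with uniform initial values. It drops to the optimal order $K^{n-3/2}$ when the sampling favors initial values from which two thresholds are crossed almost simultaneously.

Only the dependence on $K$ is shown to be sharp. The constants from our proof are large, and we do not claim that the power of $\delta$ is optimal. The lower bounds let the number of modes grow with $K$, and the best exponent for a single fixed automaton remains open. It would also be useful to treat quantitative atomic propositions and nonlinear flows that do not expand distances.
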